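# Approximating the upper bound of optimal value in interval convex quadratic programs with few extremal scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** For an interval convex quadratic program with nonnegative variables and $k$ interval equations, Li, Xia and Li showed that the largest optimal value is the maximum over $2^k$ extremal scenarios. We extend their formula to a trade-off between work and accuracy. Let $\overline f(\varepsilon)$ be the largest optimal value after the radii of the equations are multiplied by $\varepsilon\in(0,1]$. For rational data, a randomized algorithm finds, with probability at least $5/6$, an extremal scenario whose value lies between $\overline f(\varepsilon)$ and $\overline f(1)$. Its expected time is $\beta(\varepsilon)^k$ times a polynomial, where $\beta(\varepsilon)\le 1+4\varepsilon$, and $\beta(\varepsilon)<2$ for every $\varepsilon<1$. The algorithm rests on a sparse version of Rohn's convex hull theorem, which holds for real data. The exponent is optimal up to a constant factor, both for the convex hull theorem and among methods that use a scenario solver as a black box.

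**Keywords:** Quadratic programming; Interval systems; Optimal value range; Approximation; Random walk

**Mathematics Subject Classification (2020)** 65G40; 90C20; 68W20

## 1 Introduction

When the coefficients of an optimization model are known only to lie in intervals, one wants to know how large the optimal value can become. For linear programs with nonnegative variables and $k$ interval equations, Rohn reduced this question to $2^k$ extremal scenarios [1, Chapter 3]. He also showed that, if these scenarios are feasible, the convex hull of their solutions contains a feasible point of every scenario [1, Chapter 2]. Interval quadratic programs (IvQP) were first treated through duality [2–4]. Li, Xia and Li [5] then proved the formula with $2^k$ scenarios for convex IvQP, with no condition on the duality gap. They left the approximation of the upper bound as a topic for further research. Hladík [6] treated programs in a general form, giving exponential formulas and an approximation algorithm.

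With a zero objective the upper bound is $0$ or $\infty$, and deciding whether it is $0$ is coNP-complete [1, 7]. It is therefore natural to measure the error in the radii of the intervals rather than in the value. This measure is used for robust matrix inequalities in [8]. It is also used for the nonsingularity of an $n\times n$ interval matrix, where Rump [9] obtained the factor $(3+2\sqrt2)n$ and Zhang [10] the factor $n$.

We show that any fixed fraction $\varepsilon<1$ of the radii can be covered with $\beta(\varepsilon)^k$ extremal scenarios, up to a polynomial factor, where

$$\beta(\varepsilon)=\min\Big\{1+\frac{2\varepsilon}{(1-\varepsilon)^2},\ \ 2-\frac{1-\varepsilon}{40}\Big\},\qquad \beta(1)=2. \tag{1}$$

For rational data these scenarios are found by a randomized algorithm. The case $\varepsilon=1$ is the theorem of [5]. We know of no published guarantee with a base below $2$ for this class of programs, even with a linear objective. We also prove that black-box methods need $\exp(\Omega(\varepsilon k))$ scenarios.

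The closest earlier work on the algorithmic side is Schöning's random walk for satisfiability [11] and its extension by Brakensiek and Guruswami [12]. Given a linear system with a solution in $\{\pm1\}^k$, the latter algorithm finds a solution with all $|w_i|\ge\varepsilon$ in roughly $(1+\varepsilon)^k$ steps. We take from these papers the idea of a walk guided by linear inequalities. There, all entries of the hidden vector have the same known magnitude. In our problem the hidden vector is the normal of a separating hyperplane, whose entries have unknown and possibly very different magnitudes. The new ingredient is a walk that rescales its coordinates as it moves, together with a potential that controls it at every scale.

## 2 Preliminaries

We use the notation of [1, 5]. An interval matrix is written $\mathbf A=[\underline A,\overline A]=[A_c-A_\Delta,A_c+A_\Delta]$, and interval vectors are written in the same way. Inequalities and absolute values are componentwise, $e$ is the vector of ones, and $T_y=\operatorname{diag}(y_1,\dots,y_k)$.

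Let $\mathbf A\in\mathbb{IR}^{m\times n}$, $\mathbf B\in\mathbb{IR}^{k\times n}$ with $k\ge1$, and let $\mathbf b,\mathbf c,\mathbf d,\mathbf Q$ have matching sizes. Every $Q\in\mathbf Q$ is assumed positive semidefinite. We study the IvQP

$$\operatorname{Min}\{\tfrac12x^T\mathbf Qx+\mathbf c^Tx\mid \mathbf Ax\le\mathbf b,\ \mathbf Bx=\mathbf d,\ x\ge0\}. \tag{2}$$

A *scenario* is a choice of real data from the intervals. Its optimal value is $\infty$ if it is infeasible and $-\infty$ if it is unbounded. The supremum of these values over all scenarios is the upper bound $\overline f$. For $\varepsilon\ge0$ put

$$\mathbf B(\varepsilon)=[B_c-\varepsilon B_\Delta,B_c+\varepsilon B_\Delta],\qquad \mathbf d(\varepsilon)=[d_c-\varepsilon d_\Delta,d_c+\varepsilon d_\Delta].$$

Let $\overline f(\varepsilon)$ be the upper bound of (2) with $\mathbf B(\varepsilon),\mathbf d(\varepsilon)$ in place of $\mathbf B,\mathbf d$. The intervals $\mathbf A,\mathbf b,\mathbf c,\mathbf Q$ keep their full width. The function $\overline f(\varepsilon)$ is nondecreasing and $\overline f(1)=\overline f$.

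Write

$$P=\{x\ge0\mid\overline Ax\le\underline b\},\qquad q(x)=\tfrac12x^T\overline Qx+\overline c^Tx,\qquad r(x)=B_\Delta x+d_\Delta .$$

For $y\in\{\pm1\}^k$, the *extremal scenario* $y$ is

$$\operatorname{Min}\{q(x)\mid x\in P,\ B_cx-d_c=T_y\,r(x)\}. \tag{3}$$

Its equations are $(B_c-T_yB_\Delta)x=d_c+T_yd_\Delta$. We denote its optimal value by $f_y$.

**Theorem 2.1.** ([5, Theorem 3.1]) *$\overline f=\max_{y\in\{\pm1\}^k}f_y$.*

We also need two classical results.

**Theorem 2.2.** ([13, 14]) *A feasible convex quadratic program either has an optimal solution or has a feasible ray along which the objective decreases linearly. For rational data one can, in polynomial time, detect infeasibility or compute such a solution or ray.*

**Theorem 2.3.** (Sauer's lemma [15] for half-spaces) *Let $\varphi_1,\dots,\varphi_M$ be linear forms on $\mathbb R^k$. As $v$ ranges over $\mathbb R^k$, there are at most $(M+1)^k$ different sets $\{j\mid\varphi_j(v)\ge0\}$.*

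Given $\varepsilon$, fix a real number $\omega$, subject to $\omega<\overline f(\varepsilon)$ unless $\overline f(\varepsilon)=-\infty$. For each $y$ with $f_y<\infty$ we fix a feasible point $x_y$ of (3). It is an optimal solution if $f_y$ is finite, and a point with $q(x_y)\le\omega$ if $f_y=-\infty$. In both cases

$$q(x_y)\le\max\{f_y,\omega\}. \tag{4}$$

When the data and $\varepsilon$ are rational, $L$ is their total binary length, and $\operatorname{poly}(L)$ denotes a fixed polynomial in $L$. Theorem 2.1, applied with $\mathbf B(\varepsilon),\mathbf d(\varepsilon)$, shows that a finite $\overline f(\varepsilon)$ is the optimal value of a convex quadratic program of length $\operatorname{poly}(L)$. By Theorem 2.2 we may then take $\omega=-2^{\operatorname{poly}(L)}$, and let $x_y$ be the output of a fixed deterministic polynomial-time routine.

## 3 Approximating the upper bound

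By (1), $\beta(\varepsilon)<2$ for $\varepsilon<1$. We also have $\beta(\varepsilon)\le1+4\varepsilon$: use the first term of (1) for $\varepsilon\le1/4$ and the second for $\varepsilon\ge1/4$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every program (2) and every $\varepsilon\in(0,1]$ there is a set $Y\subseteq\{\pm1\}^k$ with $|Y|\le Ck^5\beta(\varepsilon)^k$ such that*

*(i) either $f_y=\infty$ for some $y\in Y$, or for all $B\in\mathbf B(\varepsilon)$ and $d\in\mathbf d(\varepsilon)$ the system $Bx=d$ has a solution in $\operatorname{conv}\{x_y\mid y\in Y\}$;*

*(ii) $\displaystyle\overline f(\varepsilon)\le\max_{y\in Y}f_y\le\overline f$.*

*If the data and $\varepsilon$ are rational, a randomized algorithm computes a set $Y$ within this size bound, and the values $f_y$ for $y\in Y$, in expected time $\beta(\varepsilon)^k\operatorname{poly}(L)$. This set satisfies (i) and (ii) with probability at least $5/6$. The right inequality in (ii) always holds.*

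The mere existence of a set satisfying (ii) already follows from Theorem 2.1. What is new is property (i), which is a sparse form of Rohn's convex hull theorem, and the cost of finding $Y$.

We prepare the proof with a combinatorial statement. Let $a$ be any map from $\{\pm1\}^k$ to the nonnegative vectors of $\mathbb R^k$. Let $W$ be the set of vectors of $\mathbb R^k$ with no zero entry, and for $w\in W$ put

$$H(w)=\Big\{y\in\{\pm1\}^k\ \Big|\ \sum_{i=1}^k a_i(y)\,(y_iw_i-\varepsilon|w_i|)\ge0\Big\}. \tag{5}$$

We want a small set that meets every $H(w)$. It will be sampled from the following process, which does not depend on $w$.

**The walk.** The parameters are $\lambda>1$ and $\alpha\in(0,1]$. The state consists of a sign vector $y$ and counters $\ell_1,\dots,\ell_k$. Initially $y=e$ and all counters are zero. One step is as follows.

1. Choose a row $i$ with probability proportional to $\lambda^{-\ell_i}a_i(y)$. If $a(y)=0$, take $i=1$.
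2. Increase $\ell_i$ by one.
3. With probability $\alpha$, replace $y_i$ by $-y_i$.

The state after $t$ steps is denoted by $(y^t,\ell^t)$. The first lemma selects the parameters and builds a potential for one row. Throughout this section, $N=300k^2$ and $\beta=\beta(\varepsilon)$.

**Lemma 3.1.** *Let $\frac1{4k}\le\varepsilon\le1-\frac1{2k}$. There are $\lambda$ with $\lambda^N\ge2$, $\alpha\in(0,1]$, $p_0>0$ and a function $U:\{\pm1\}\times(0,\infty)\to[0,1]$ such that, for $s=\pm1$,*

*(a) $\alpha U(-s,\lambda p)+(1-\alpha)U(s,\lambda p)\ge\big(1+(\varepsilon-s)p\big)U(s,p)$ for all $p>0$;*

*(b) $U(s,p)\ge\big(1-\frac1{2k}\big)/\beta$ for $p\le p_0$;*

*(c) $U(s,p)=0$ for $p\ge\lambda^{N-1}p_0$.*

**Proof:** We distinguish which term of (1) gives the minimum.

*Case 1: $\beta=1+2\varepsilon/(1-\varepsilon)^2$.* Take

$$\lambda=\frac{1+\varepsilon}{1-\varepsilon},\qquad\alpha=1,\qquad p_0=\frac1{2k},\qquad K=\lambda^4-1 .$$

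Then $\beta=(1+\lambda^2)/2$ and $K=4\beta(\beta-1)\ge8\varepsilon$. Since $\ln\lambda\ge2\varepsilon\ge1/(2k)$, we have $\lambda^{N-4}\ge\exp(k)\ge2k$. Define

$$G(z)=\frac1{\beta(1+z^2/K)}\quad(0<z<\lambda^2),\qquad G(z)=0\quad(z\ge\lambda^2),$$

$$U(-1,p)=G\big((1+\varepsilon)p\big),\qquad U(1,p)=\big(1+(1-\varepsilon)p\big)\,G\big((1-\varepsilon)p\big).$$

The values of $U$ lie in $[0,1]$, because

$$\beta\Big(1+\frac{z^2}K\Big)-(1+z)=\frac{(z-2(\beta-1))^2}{4(\beta-1)}\ge0 .$$

For $s=-1$, (a) holds with equality. For $s=1$ and $z=(1-\varepsilon)p$, it reads $G(\lambda^2z)\ge(1-z^2)G(z)$. This is clear for $z\ge1$. For $z<1$ it follows from

$$(1-z^2)\Big(1+\frac{\lambda^4z^2}K\Big)=1+\frac{z^2}K-\frac{\lambda^4z^4}K\le1+\frac{z^2}K .$$

If $p\le p_0$, both numbers $z=(1\pm\varepsilon)p$ satisfy $z\le1/k<\lambda^2$ and $z^2/K\le1/(8\varepsilon k^2)\le1/(2k)$. This gives (b).

If $p\ge\lambda^{N-1}p_0$, then $p\ge\lambda^3$, so $(1\pm\varepsilon)p\ge\lambda^2$. This gives (c).

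*Case 2: $\beta=2-\delta/40$, where $\delta=1-\varepsilon\ge1/(2k)$.* Take

$$\lambda=2,\qquad\alpha=\delta/128,\qquad p_0=2^{-256k^2-1}.$$

For $j\in\mathbb Z$ and $2^{-j-1}\le p<2^{-j}$, put $U(\pm1,p)=u_j^\pm$, where

$$u_j^+=\begin{cases}0,&j\le6,\ \delta2^{-j}\ge4,\\ 1,&j\le6,\ \delta2^{-j}<4,\\ \alpha u_{j-1}^-+(1-\alpha)u_{j-1}^+,&j\ge7,\end{cases}
\qquad
u_j^-=\begin{cases}0,&j\le0,\\[2pt] \dfrac{\alpha u_{j-1}^++(1-\alpha)u_{j-1}^-}{1+2^{1-j}},&j\ge1.\end{cases}$$

By induction these numbers lie in $[0,1]$, and $u_j^-\le j\alpha$ for $j\ge0$. Doubling $p$ lowers $j$ by one.

For $s=-1$, (a) is trivial when $j\le0$, and follows from $(1+\varepsilon)p<2^{1-j}$ when $j\ge1$. For $s=1$ the right side of (a) is $(1-\delta p)u_j^+$, so (a) is clear if $j\ge7$ or $\delta p\ge1$. Otherwise $j\le6$ and $\delta2^{-j-1}<1$. Then $u_{j-1}^+=1$ and $p\ge2^{-7}$, so the left side is at least $1-\alpha\ge1-\delta p$. This proves (a).

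If $p\ge2^{N-1}p_0$, then $p\ge8k\ge4/\delta$. Hence $j<0$ and $\delta2^{-j}>4$, which proves (c).

For (b), put $S_j=u_j^++u_j^-$ and $D_j=u_j^+-u_j^-$. Then $S_0=1$ and

$$S_j-S_{j-1}=\begin{cases}\alpha(1-u_{j-1}^-)-2^{1-j}u_j^-,&1\le j\le6,\\ -2^{1-j}u_j^-,&j\ge7.\end{cases}$$

Since $u_j^-\le j\alpha$ and $\sum_{j\ge1}j2^{1-j}=4$, for $j\ge6$ we get

$$S_j\ge1+6\alpha(1-5\alpha)-4\alpha\ge1+\tfrac74\alpha\ge1+\frac{\delta}{79}\ge\frac2\beta .$$

For $j\ge7$ we have $D_j=(1-2\alpha)D_{j-1}+2^{1-j}u_j^-$. As $1-2\alpha\ge63/64$,

$$\frac{|D_j|}{(1-2\alpha)^j}\le\Big(\frac{64}{63}\Big)^6+2\sum_{i\ge7}\Big(\frac{32}{63}\Big)^i<2 .$$

Now let $p\le p_0$, so that $j\ge256k^2$. Since $2\alpha\ge1/(128k)$, we have $(1-2\alpha)^j\le\exp(-2k)\le1/(4k)$. Therefore

$$u_j^\pm\ge\frac{S_j-|D_j|}2\ge\frac1\beta-\frac1{4k}\ge\frac1\beta\Big(1-\frac1{2k}\Big).\qquad\square$$

**Lemma 3.2.** *Let $\varepsilon,\lambda,\alpha$ be as in Lemma 3.1, let $J$ be a positive integer, and put $T=2kNJ$. Choose $t$ uniformly from $\{0,\dots,T-1\}$, independently of the walk. If $w\in W$ satisfies*

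$$\max_i|w_i|\le2^J\min_i|w_i|, \tag{6}$$

*then $\Pr\big(y^t\in H(w)\big)\ge\beta^{-k}/(4kN)$.*

**Proof:** Scale $w$ so that $\max_i|w_i|=1$, and put $R_t=\max_i|w_i|\lambda^{\ell_i^t}$. Then $R_0=1$ and $R_t\le R_{t+1}\le\lambda R_t$. Let $\sigma_j$ be the first time at which $R_t\ge\lambda^{jN}$. At that time $R_{\sigma_j}\le\lambda^{jN+1}$.

At time $T$ some counter is at least $2NJ$. By (6), $R_T\ge2^{-J}\lambda^{2NJ}\ge\lambda^{NJ}$. Hence

$$0=\sigma_0\le\sigma_1\le\dots\le\sigma_J\le T .$$

Fix $j\in\{0,\dots,J-1\}$ and define

$$\gamma=p_0\lambda^{-jN-1},\qquad p_i^t=\gamma|w_i|\lambda^{\ell_i^t},\qquad s_i^t=y_i^t\operatorname{sgn}w_i,\qquad\Phi_t=\prod_{i=1}^kU(s_i^t,p_i^t).$$

At time $\sigma_j$ all $p_i^t$ are at most $p_0$. At time $\sigma_{j+1}$ one of them is at least $\lambda^{N-1}p_0$. So (b) and (c) give

$$\Phi_{\sigma_j}\ge\Big(1-\frac1{2k}\Big)^k\beta^{-k}\ge\tfrac12\beta^{-k},\qquad\Phi_{\sigma_{j+1}}=0. \tag{7}$$

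Suppose that $y^t\notin H(w)$. Then $a(y^t)\ne0$, so $Z=\sum_i\lambda^{-\ell_i^t}a_i(y^t)>0$. If row $i$ is chosen, only the $i$-th factor of $\Phi_t$ changes, and its new expected value is the left side of (a). Writing $\mathcal F_t$ for the history up to time $t$, we obtain

$$\begin{aligned}
\mathbb E[\Phi_{t+1}\mid\mathcal F_t]&\ge\Phi_t\sum_i\frac{\lambda^{-\ell_i^t}a_i(y^t)}Z\big(1+(\varepsilon-s_i^t)p_i^t\big)\\
&=\Phi_t\Big(1+\frac\gamma Z\sum_ia_i(y^t)\big(\varepsilon|w_i|-y_i^tw_i\big)\Big)\ \ge\ \Phi_t .
\end{aligned}$$

The last inequality holds because $y^t\notin H(w)$.

Let $\tau$ be the first $t\ge\sigma_j$ such that $y^t\in H(w)$ or $t=\sigma_{j+1}$. Between the bounded stopping times $\sigma_j$ and $\tau$, the process $\Phi_t$ is a submartingale with values in $[0,1]$. Optional stopping and (7) give

$$\Pr(\tau<\sigma_{j+1})\ge\mathbb E\Phi_\tau\ge\mathbb E\Phi_{\sigma_j}\ge\tfrac12\beta^{-k}.$$

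Thus each of the $J$ disjoint periods $[\sigma_j,\sigma_{j+1})$ contains a visit to $H(w)$ with probability at least $\beta^{-k}/2$. The expected number of visits before time $T$ is therefore at least $J\beta^{-k}/2$. Dividing by $T$ proves the lemma. $\square$

We pass from one vector $w$ to all of them by the usual sampling argument for nets [16].

**Proposition 3.1.** *For every map $a$ and every $\varepsilon\in(0,1]$, some set $Y$ with $|Y|\le Ck^5\beta^k$ meets $H(w)$ for all $w\in W$. Suppose further that $k\le L$, that $\varepsilon$ is rational of length at most $L$, and that $a$ is rational and computable in time $\operatorname{poly}(L)$. Then such a set is found with probability at least $5/6$ in expected time $\beta^k\operatorname{poly}(L)$.*

**Proof:** If $\varepsilon>1-1/(2k)$, then $\beta\ge2(1-1/(160k))$, so $2^k\le2\beta^k$. In this case take $Y=\{\pm1\}^k$, which works because $\operatorname{sgn}w\in H(w)$.

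If $\varepsilon<1/(4k)$, replace $\varepsilon$ by $1/(4k)$. This can only shrink the sets $H(w)$, and $\beta(1/(4k))^k\le(1+1/k)^k<3$. We may therefore assume that Lemma 3.1 applies.

For $w$ in a fixed open orthant, the sums in (5) are $2^k$ linear forms in $w$. By Theorem 2.3, the number of different sets $H(w)$ is at most

$$2^k(2^k+1)^k\le8^{k^2}.$$

Choose $J$ so large that every $H(w)$ contains a set $H(w')$ with $w'$ satisfying (6). This is possible because there are only finitely many such sets.

Let $Y$ consist of $M=\lceil16k^3N\beta^k\rceil$ independent samples $y^t$, each drawn as in Lemma 3.2 from a new walk. A given $H(w)$ is missed with probability at most

$$\Big(1-\frac{\beta^{-k}}{4kN}\Big)^M\le\exp(-4k^2).$$

Hence some $H(w)$ is missed with probability at most $8^{k^2}\exp(-4k^2)<1/6$. Since $M=O(k^5\beta^k)$, the first claim follows.

In the rational case we must also bound $J$. Given $w\in W$, put $z=\operatorname{sgn}w$ and consider the polyhedron

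$$v\ge e,\qquad\sum_ia_i(y)(y_iz_i-\varepsilon)v_i\le-1\quad\text{for all }y\notin H(w).$$

It contains a large multiple of $|w|$ and contains no line, so it has a vertex $v$. This vertex solves a nonsingular $k\times k$ system with coefficients of length $\operatorname{poly}(L)$. Cramer's rule gives $1\le v_i\le2^{\operatorname{poly}(L)}$. The vector $w'=T_zv$ satisfies $H(w')\subseteq H(w)$, so $J=\operatorname{poly}(L)$ suffices.

Each sample then takes at most $2kNJ=\operatorname{poly}(L)$ steps. All probabilities used are rational numbers of length $\operatorname{poly}(L)$, and they can be sampled exactly, by rejection, in expected polynomial time. $\square$

**Proof of Theorem 3.1:** Put $a(y)=r(x_y)$ if $f_y<\infty$, and $a(y)=0$ otherwise. Since $x_y\ge0$, this map is nonnegative. For rational data it is computable in polynomial time. By Proposition 3.1, it suffices to show that any $Y$ meeting all sets $H(w)$ satisfies (i) and (ii).

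Each problem (3) is a scenario of (2), so $f_y\le\overline f$. If $f_y=\infty$ for some $y\in Y$, there is nothing more to prove. Assume that $f_y<\infty$ for all $y\in Y$.

(i) Let $B\in\mathbf B(\varepsilon)$ and $d\in\mathbf d(\varepsilon)$, and suppose that $0\notin\operatorname{conv}\{Bx_y-d\mid y\in Y\}$. Then some $w$ satisfies $w^T(Bx_y-d)<0$ for all $y\in Y$. These are finitely many strict inequalities, so we may take $w\in W$. We have

$$B_cx_y-d_c=T_y\,a(y),\qquad|(B-B_c)x_y-(d-d_c)|\le\varepsilon\,a(y).$$

For $y\in Y\cap H(w)$ it follows that

$$w^T(Bx_y-d)\ge\sum_ia_i(y)(y_iw_i-\varepsilon|w_i|)\ge0,$$

a contradiction.

(ii) Take any scenario $(A,B,b,c,d,Q)$ with $B\in\mathbf B(\varepsilon)$ and $d\in\mathbf d(\varepsilon)$, and let $x$ be the solution given by (i). Since $P$ is convex, $x\in P$. Thus $Ax\le\overline Ax\le\underline b\le b$, and $x$ is feasible for this scenario. From $x\ge0$, the convexity of $q$ and (4),

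$$\tfrac12x^TQx+c^Tx\le q(x)\le\max_{y\in Y}q(x_y)\le\max\Big\{\max_{y\in Y}f_y,\ \omega\Big\}.$$

Hence $\overline f(\varepsilon)$ is at most the right side. Either $\overline f(\varepsilon)=-\infty$ or $\omega<\overline f(\varepsilon)$, and in both cases $\overline f(\varepsilon)\le\max_{y\in Y}f_y$. $\square$

Properties (i) and (ii) persist when $Y$ is enlarged. The union of the outputs of $j$ independent runs therefore fails with probability at most $6^{-j}$.

The theorem also yields estimates of $\overline f$ from above.

**Corollary 3.1.** *Let the data and $\rho\ge1$ be rational, of total length $L$. In expected time $\beta(1/\rho)^k\operatorname{poly}(L)\le\exp(4k/\rho)\operatorname{poly}(L)$ one can compute a value $F$ such that, with probability at least $5/6$,*

$$\overline f\le F\le\overline f(\rho).$$

*In particular, the expected time is polynomial if $\rho\ge k/\ln(2k)$.*

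**Proof:** Apply Theorem 3.1 with $\varepsilon=1/\rho$ to the program with equations $\mathbf B(\rho)x=\mathbf d(\rho)$. $\square$

## 4 Relations between accuracy and the number of scenarios

We now show that the exponent of order $\varepsilon k$ cannot be lowered, already for linear objectives. No complexity assumption is used.

A *black-box method* for interval linear programs is given $\varepsilon$, $\mathbf B$, $\mathbf d$, the objective and a bound on the input length. It learns about the inequality constraints only by calling a solver. On input $y$, the solver returns $f_y$ and the point $x_y$, which is an optimal vertex when $f_y$ is finite. The method may be adaptive and randomized. It must output a value in $[\overline f(\varepsilon),\overline f]$ with probability at least $2/3$, whichever optimal vertices the solver selects. The enumeration in Theorem 2.1 and the algorithm of Theorem 3.1 are both of this kind.

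For $0<\theta<1$ put

$$I(\theta)=\frac{1+\theta}2\ln(1+\theta)+\frac{1-\theta}2\ln(1-\theta)\ \ge\ \frac{\theta^2}2 .$$

**Proposition 4.1.** *Let $0<\varepsilon<1$, let $h$ be a positive integer, and let $k\ge2h-1$. Put*

$$\lambda=\frac{1+\varepsilon}{1-\varepsilon},\qquad\theta=\frac{\lambda^h-1}{\lambda^h+1},\qquad\nu=\Big\lfloor\frac k{2h-1}\Big\rfloor,\qquad E=\exp(\nu I(\theta)).$$

*Among interval linear programs with $k$ equations and integer data of length polynomial in $k$:*

*(a) there is one for which every set $Y$ satisfying Theorem 3.1(i) has $|Y|\ge E$, for any choice of the points $x_y$;*

*(b) every black-box method makes at least $E/3$ calls in the worst case.*

**Proof:** Take nonnegative variables $x_0$ and $x_{ij}$, where $1\le i\le\nu$ and $1\le j\le2h$. Consider

$$\min\ x_0\quad\text{subject to}\quad\sum_{j=1}^{2h}x_{ij}=1,\qquad[0,2]\,x_{ij}-[0,2]\,x_{i,j+1}=0\quad(1\le i\le\nu,\ 1\le j<2h). \tag{8}$$

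Each normalization is written as two inequalities. Equations $0=0$ are added until there are $k$ equations.

In an extremal scenario, each interval equation forces one of its two variables to vanish. For each $i$, at least one of the $2h$ variables $x_{ij}$ is left, and it can be set to $1$. Thus every extremal scenario has an optimal vertex $\hat x_y$ with entries in $\{0,1\}$ and value $0$. Theorem 2.1 and $x_0\ge0$ give $\overline f(\varepsilon)=\overline f=0$.

Define $\psi(x)\in\mathbb R^\nu$ by

$$\psi_i(x)=\sum_{j>h}x_{ij}-\sum_{j\le h}x_{ij}.$$

Then $|\psi_i(x)|\le1$ on $P$. For $\zeta\in\{\pm1\}^\nu$, the equations

$$(1+\varepsilon\zeta_i)\,x_{ij}=(1-\varepsilon\zeta_i)\,x_{i,j+1} \tag{9}$$

have their matrix in $\mathbf B(\varepsilon)$. Any solution $x\in P$ of (9) has $x_{i,j+h}=\lambda^{h\zeta_i}x_{ij}$ for $j\le h$. It follows that $\psi(x)=\theta\zeta$ and $\zeta^T\psi(x)=\theta\nu$.

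On the other hand, for a fixed $x\in P$ and a uniformly random $\zeta$, the exponential Markov inequality gives

$$\Pr\big(\zeta^T\psi(x)\ge\theta\nu\big)\le\inf_{t>0}\big(\exp(-t\theta)\cosh t\big)^\nu=1/E. \tag{10}$$

(a) If $Y$ satisfies Theorem 3.1(i), then for each $\zeta$ some $y\in Y$ has $\zeta^T\psi(x_y)\ge\theta\nu$. By (10), $|Y|\ge E$.

(b) Let program $\zeta$ be (8) with the additional inequality

$$\zeta^T\psi(x)-\lceil\theta\nu\rceil+1\le x_0 .$$

Scenario (9) shows that $\overline f(\varepsilon)>0$ for this program. The number $\zeta^T\psi(\hat x_y)$ is an integer. Hence $\hat x_y$ is still an optimal vertex whenever $\zeta^T\psi(\hat x_y)<\theta\nu$. Let the solver return $\hat x_y$ in all these cases, and always on program (8).

Suppose a method makes at most $S$ calls. Run it, with the same random bits and the same length bound, on (8) and on program $\zeta$ for a uniformly random $\zeta$. The two runs agree unless the first one asks for some $y$ with $\zeta^T\psi(\hat x_y)\ge\theta\nu$. The first run is independent of $\zeta$, so by (10) this happens with probability at most $S/E$.

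The first run must output $0$ with probability at least $2/3$, and the second with probability at most $1/3$. Therefore $S/E\ge1/3$. $\square$

**Theorem 4.1.** *Let $0<\varepsilon<1$ and $k\ge3/\varepsilon$. In the worst case over interval linear programs with $k$ equations and length polynomial in $k$, both the least size of a set satisfying Theorem 3.1(i) and the number of calls of any black-box method are at least*

$$\tfrac14\max\big\{\exp(\varepsilon k/11),\ \exp(kI(\varepsilon))\big\}.$$

**Proof:** For $h=1$, Proposition 4.1 has $\theta=\varepsilon$ and $\nu=k$. This gives the second term.

For $h=\lceil1/\varepsilon\rceil$ we have $\lambda^h\ge\exp(2)$, so $\theta>3/4$ and $I(\theta)\ge9/32$. Also $2h-1\le3/\varepsilon\le k$, so $\nu\ge\varepsilon k/3-1$. Thus

$$E\ge\exp\Big(\frac{3\varepsilon k}{32}-\frac9{32}\Big)\ge\frac34\exp(\varepsilon k/11),$$

which gives the first term. $\square$

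Since $\beta(\varepsilon)^k\le\exp(4\varepsilon k)$, the exponents in Theorems 3.1 and 4.1 agree up to an absolute constant factor. Moreover, $\exp I(\varepsilon)\to2$ as $\varepsilon\to1$. In both settings of Theorem 4.1, the base must therefore approach the value $2$ of Theorem 2.1.

## 5 Illustrative examples and remarks

The two examples explain the two features of the walk: it reacts to the computed solutions, and it damps rows that it has chosen often.

**Example 1** Fix $z\in\{\pm1\}^k$ and consider, with all variables nonnegative,

$$\min\ x_0\quad\text{subject to}\quad x_0+\sum_{i=1}^kz_i(x_{i2}-x_{i1})\ge1,\qquad[0,2]\,x_{i1}-[0,2]\,x_{i2}=0\quad(1\le i\le k).$$

Here $r_i=x_{i1}+x_{i2}$, and in the extremal scenario $y$ the inequality becomes $x_0-\sum_iz_iy_ir_i\ge1$. So $f_z=1$, and $f_y=0$ for $y\ne z$. The midpoint scenario also has value $1$, and hence $\overline f(\varepsilon)=1$ for all $\varepsilon\in[0,1]$.

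Theorem 3.1(ii) thus holds only if $z\in Y$. However small $\varepsilon$ is, no proper subset of $\{\pm1\}^k$ fixed in advance works for all programs, and uniform sampling needs on the order of $2^k$ trials.

In contrast, an optimal vertex for $y\ne z$ has exactly one nonzero $r_i$. This entry equals $1$ and lies in a row with $y_i\ne z_i$. If the solver returns vertices, the walk with $\alpha=1$ reaches $z$ in at most $k$ steps.

**Example 2** Add to Example 1 two nonnegative variables $x',x''$ and the constraints

$$[0,2]\,x'-[0,2]\,x''=0,\qquad x'+x''\ge R,$$

where $R$ is a large integer. The new row does not affect the optimal values, but $r_{k+1}=R$ at every optimal vertex.

Without the factors $\lambda^{-\ell_i}$, the walk would choose this row with probability at least $R/(R+1)$. It would need about $R$ steps for one useful move, which can be exponential in the input length. With these factors, the weight of the row is at most $1$ once it has been chosen $\lceil\log_\lambda R\rceil$ times.

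We close with the limits of the result. The bases can be far below $2$; for example, $\beta(1/10)=101/81<1.25$. The polynomial factors have not been optimized, however, so the gain over full enumeration is asymptotic in $k$. For $\varepsilon=1$ the algorithm still solves all $2^k$ scenarios. For $\varepsilon<1$ it does not verify the left inequality in Theorem 3.1(ii), which holds with the stated probability. We do not know whether a deterministic algorithm can achieve the same running time, nor what the exact optimal base is for a given $\varepsilon$.
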